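# Optimal Bayesian Estimation Under Informative Sampling with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo posterior of Savitsky and Toth corrects for an informative sampling design by raising each likelihood contribution to the power of a sampling weight. Its theory requires inclusion probabilities bounded away from zero. We determine what can be learned when the inclusion probabilities are arbitrary, including heavy-tailed weights and units that cannot be selected. The answer is one explicit convex function $K(\xi)$ of the inclusion probabilities, which takes the place of $n\xi^2$ in the theory for independent samples. We construct a generalized posterior that uses the sampled units, their weights and the population size, and needs no scaling or trimming of the weights. For every model and prior, under negatively dependent and multistage designs, it contracts in $L_1$ at rate $\xi$ once the prior gives mass $e^{-K(\xi)}$ to a $\xi$-ball around the truth. Its level sets are confidence regions in finite samples. Matching lower bounds hold for every distribution of the weights. They give the exact minimax rate in regular parametric and nonparametric models, and a necessary and sufficient condition on the weights for consistency. No rescaling or trimming of the weights makes the pseudo posterior attain these rates: in a regular one-parameter model its error can be nearly $n^{-1/4}$ while Kish's design effect tends to one.

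## 1 Introduction

Many Bayesian analyses use survey data in which the chance of selecting a unit is related to its response. Under such an informative design, the sample does not follow the model written for the population. The analyst seldom knows how selection depends on the response, and usually sees only a weight attached to each sampled record.

Savitsky and Toth (2016) asked for a method that needs no more than these weights and applies to whatever population model the analyst chooses. Their contraction theorem assumes that every inclusion probability is at least a constant $1/\gamma$, and its bound deteriorates with $\gamma$. This leaves the basic question open. Given the weights that a survey actually has, how accurately can the population distribution be estimated, and how should the weights be used to reach that accuracy?

### 1.1 Examples

Three common designs fall outside a theory based on the smallest inclusion probability.

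*Example 1:* An establishment survey selects businesses with probability proportional to size. The sampling fraction is tiny, and the smallest businesses carry weights far above the average.

*Example 2:* A cut-off survey never selects units below a size threshold. Some inclusion probabilities are zero, although the excluded units may be few.

*Example 3:* A household survey selects areas and then a few persons in each area. The probabilities are products over stages and vary widely, and selections within an area are dependent.

We treat all three together. With inclusion probabilities $\pi_1,\dots,\pi_N$, the quantity that governs estimation is

$$K(\xi)=\max_{0\le\lambda\le1}\Big\{N\lambda\xi-\sum_{i=1}^N\frac{\lambda^2}{\pi_i+\lambda}\Big\}.\tag{1}$$

For a regular model with metric entropy $H$, the best $L_1$ accuracy over all designs sharing a distribution of weights is the solution of

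$$K(\xi)=H(\xi).$$

A single posterior attains it without knowing that distribution. For equal probabilities, this is the classical equation $n\xi^2\asymp H(\xi)$ of Le Cam (1973), Birgé (1983) and Yang and Barron (1999).

### 1.2 Review of Methods for Unequal Weights

Williams and Savitsky (2020) extend the pseudo posterior to designs with dependence inside clusters. Han and Wellner (2021), as corrected by Han (2026), develop empirical process theory for weighted likelihood procedures. These results keep a fixed lower bound on the inclusion probabilities.

León-Novelo and Savitsky (2019) model the weights jointly with the response. Williams and Savitsky (2021) and Morikawa, Kim and Chang (2026) obtain calibrated intervals, and the latter also treat efficiency. These coverage results are asymptotic and concern regular parametric models.

More is known for a single mean. Small inclusion probabilities can rule out root-$n$ estimation (Khan and Tamer, 2010), and optimal rates under infinite variance are known (Devroye et al., 2016). Logarithmic damping of large terms goes back to Catoni (2012), and Sakhi et al. (2024) apply it to importance weights. Our basic statistic is a one-sided empirical likelihood ratio (Owen, 1988). Related ratios appear in survey sampling (Berger and De La Riva Torres, 2016), off-policy evaluation (Karampatziakis et al., 2020) and testing by betting (Waudby-Smith and Ramdas, 2024). For independent terms, Ming, Shen and Wang (2026) show that such a ratio remains valid after its tuning constant is optimized.

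We also borrow two general devices. Comparing densities on the set where one exceeds the other is due to Yatracos (1985). Building a posterior from pairwise comparisons is due to Baraud and Birgé (2020) and Baraud (2024), and is related to the e-posterior of Grünwald (2023).

The new elements are the function $K$, a comparison whose upper and lower exponential moments are both controlled by $K$ for any weights, and the designs showing that $K$ cannot be improved. We know of no earlier contraction or minimax theory for general population models under arbitrary inclusion probabilities.

Section 2 defines the method and Section 3 states the results. Section 4 applies them to specific designs and compares the method with reweighted likelihoods. Section 5 concludes. The proofs and four enabling lemmas are in the Appendix.

## 2 Method to Account for Arbitrary Weights

### 2.1 Comparison Posterior

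The population values are $X_1,\dots,X_N$. The indicator $\delta_i$ equals one if unit $i$ is sampled. Let $\mathcal F$ be a $\sigma$-field containing the population values and all design variables, and put $\pi_i=\mathbb E[\delta_i\mid\mathcal F]\in[0,1]$. The $\pi_i$ may depend on the whole population in any way.

A candidate law $P=(P_1,\dots,P_N)$ assigns a density $p_i$ to each unit, relative to a common $\sigma$-finite measure. In a regression model, $p_i$ depends on the covariates of unit $i$, which are treated as fixed. The prior $\Pi$ is any distribution on candidates whose densities are jointly measurable. Distance is total variation, averaged over the whole population:

$$d(P,Q)=\frac1N\sum_{i=1}^N\frac12\int|p_i-q_i|.$$

To compare $P$ with a rival $Q$, set $A_i=\{q_i>p_i\}$ and form the residuals $e_i=\mathbf 1\{X_i\in A_i\}-P_i(A_i)$. Define

$$\ell(P,Q)=\max_{0\le\lambda\le1}\Big\{\sum_{i:\,\delta_i=1}\log\Big(1+\lambda\,\frac{3+e_i}{2\pi_i}\Big)-\frac{3N\lambda}{2}\Big\}.\tag{2}$$

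This is a concave maximization in one variable. The weight $1/\pi_i$ sits inside the logarithm, whereas the pseudo likelihood places it outside. The offset $3$ keeps every sampled unit in every comparison. As a result, the strength of the evidence is set by the distribution of the weights, and not by which units carry them.

Let $m\ge1$ be the design constant of Section 3.1, which equals one for the usual single-stage designs. Put

$$R(P)=\int e^{\ell(P,Q)/(4m)}\,d\Pi(Q),\qquad d\widehat\Pi(P)\propto\frac{d\Pi(P)}{R(P)},\qquad \mathcal C_\alpha=\{P:R(P)\le 11/\alpha\}.\tag{3}$$

We call $\widehat\Pi$ the *comparison posterior*. Given the sample, $R$ is bounded and at least one, so $\widehat\Pi$ is always proper. Nothing about the unsampled units is used except their number.

## 3 Comparison Posterior Consistency and Optimality

### 3.1 Sampling designs

We use two conditions. Neither restricts the values of the $\pi_i$.

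**(B1)** (Population) The $X_i$ are independent, with laws $P_0=(P_{0,1},\dots,P_{0,N})$. The model need not contain $P_0$.

**(B2)** (Selection) For every $t\in\mathbb R^N$ whose coordinates are all nonnegative or all nonpositive,

$$\mathbb E\Big[\exp\Big(\frac1m\sum_i\delta_it_i\Big)\Bigm|\mathcal F\Big]\le\exp\Big(\frac1m\sum_i\pi_i(e^{t_i}-1)\Big).$$

Condition (B2) holds with $m=1$ if every set $T$ of units is wholly selected with probability at most $\prod_T\pi_i$, and wholly omitted with probability at most $\prod_T(1-\pi_i)$. To see this, follow Panconesi and Srinivasan (1997). Write $e^{\delta t}$ as $1+\delta(e^t-1)$ for $t\ge0$, or as $e^t+(1-\delta)(1-e^t)$ for $t\le0$, and expand the product over units. Negatively associated designs have this property. They include Poisson, stratified simple random, rejective and Sampford sampling (Brändén and Jonasson, 2012). By Jensen's inequality, (B2) then holds for all larger $m$.

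Next, select clusters by such a design. Subsample them independently of each other and of the first stage, taking at most $m$ units from each by any scheme. Given that cluster $c$ is selected, convexity gives

$$a_c:=\mathbb E\exp\Big(\frac1m\sum_{i\in c}\delta_it_i\Big)\le1+\frac1m\sum_{i\in c}\pi_{i|c}(e^{t_i}-1).$$

Applying the single-stage bound to the numbers $\log a_c$ proves (B2). The clusters themselves may be arbitrarily large.

### 3.2 The information functional

Write $V(\lambda)=\sum_i\lambda^2/(\pi_i+\lambda)$, with $V(0)=0$, and define $K$ on $\mathbb R$ by (1). Then $K$ is convex and nondecreasing, and vanishes on $(-\infty,0]$. Since $V(\lambda)\ge N\lambda^2/2$ on $[0,1]$,

$$K(c\xi)\ge cK(\xi)\quad(c\ge1),\qquad K(\xi)\le N\xi_+^2/2.\tag{4}$$

Since $V(\lambda)\le\lambda^2\sum_i\pi_i^{-1}$,

$$K(\xi)\ge\frac{\xi^2}{4}\cdot\frac{N^2}{\sum_i\pi_i^{-1}}\qquad(0\le\xi\le2).\tag{5}$$

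The last factor is the population form of the effective sample size of Kish (1965). One tiny inclusion probability can make it collapse. In contrast, each unit contributes at most $\lambda$ to $V(\lambda)$. The ratio $K(\xi)/\xi^2$ can be read as the effective sample size at resolution $\xi$.

For optimality statements we use identically distributed populations. Let $F$ be any law on $[0,1]$, which may depend on $N$. Let $\mathcal D(P_0,F)$ be the class of designs satisfying (B2) in which the pairs $(X_i,\pi_i)$ are i.i.d. with marginals $P_0$ and $F$. The dependence between $X_i$ and $\pi_i$ is unrestricted. Define

$$K_F(\xi)=N\max_{0\le\lambda\le1}\Big\{\lambda\xi-\mathbb E_F\frac{\lambda^2}{\pi+\lambda}\Big\}.$$

It satisfies (4), and it satisfies (5) with $N\mathbb E_F\pi^{-1}$ in place of $\sum_i\pi_i^{-1}$. Moreover,

$$\Pr\{K(3\xi)<K_F(\xi)\}\le e^{-N\xi/3}.\tag{6}$$

Indeed, suppose $K_F(\xi)>0$ and let $\lambda$ attain it. The variables $\lambda/(\pi_i+\lambda)$ lie in $[0,1]$ and have mean below $\xi$. By Chernoff's bound, their sum is at most $2N\xi$ outside an event of probability $e^{-N\xi/3}$. In that case $K(3\xi)\ge N\lambda\xi\ge K_F(\xi)$.

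### 3.3 Main results

Probabilities refer jointly to the population and the sample.

**Theorem 3.1.** *Assume (B1) and (B2). The following hold for every $N$, model and prior.*

*(i) For every $\alpha\in(0,1)$, $\Pr\{P_0\in\mathcal C_\alpha\}\ge1-\alpha$.*

*(ii) Let $\xi,D>0$ satisfy $\Pi\{P:d(P,P_0)\le\xi\}\ge e^{-D}$. Then*

$$\mathbb E\,\widehat\Pi\{P:d(P,P_0)\ge66\xi\}\le6e^{-D/2}+\Pr\{K(\xi)<mD\}.$$

*Each fixed $P$ with $d(P,P_0)\ge66\xi$ belongs to $\mathcal C_\alpha$ with probability at most $22\alpha^{-1}e^{-3D}+\Pr\{K(\xi)<mD\}$.*

If all $\pi_i\ge1/\gamma$, then $K(\xi)\ge N\xi^2/(4\gamma)$ for $\xi\le2$. By Pinsker's inequality, the prior mass condition (A3) of Savitsky and Toth then gives their rate in $L_1$. Their entropy, sieve and sampling fraction conditions are not needed. Condition (B2) replaces their condition on pairwise inclusion probabilities, and neither of the two implies the other.

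The next theorem is the converse. At resolution $\xi$, a weighted sample may carry no more information than a constant times $K_F(\xi)/\xi^2$ independent observations. Let $L$ denote the law of the sample together with the inclusion probabilities of *all* $N$ units. Write $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$.

**Theorem 3.2.** *Let $F$ be arbitrary and $0<\xi\le3/4$.*

*(i) Suppose $Q_1,\dots,Q_J$ and $\bar P$ satisfy $q_j\ge(1-\xi/4)\bar p$. There are Poisson designs in $\mathcal D(Q_j,F)$ and $\mathcal D(\bar P,F)$ such that, for all $j$,*

$$\mathrm{KL}(L_j\,\|\,\bar L)\le64\,\frac{K_F(\xi)}{\xi^2}\,\chi^2(Q_j\,\|\,\bar P).$$

*(ii) For any $P,Q$ with $d(P,Q)\le\xi/8$, there are Poisson designs in $\mathcal D(P,F)$ and $\mathcal D(Q,F)$ such that*

$$h^2(L_P,L_Q)\le512\,\frac{K_F(\xi)}{\xi^2}\,h^2(P,Q).$$

The two theorems match on the following models, where $c$ and $C$ denote positive constants.

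**(M1)** (Nonparametric) There is a continuous nonincreasing function $H(\varepsilon)\ge\max\{1,\log(1/\varepsilon)\}$ with two properties. First, the model $\mathcal P$ has an $\varepsilon$-net of at most $e^{CH(\varepsilon)}$ points for each $\varepsilon>0$. Second, for each $\varepsilon\le c$ it contains at least $e^{cH(\varepsilon)}$ laws $Q_j$, pairwise at least $c\varepsilon$ apart, with $q_j\ge(1-\varepsilon)\bar p$ and $\chi^2(Q_j\|\bar P)\le\varepsilon^2$ for some $\bar P$. The prior is $\sum_{j\ge0}2^{-j-1}\Pi_j$, where $\Pi_j$ is uniform on the $2^{-j}$-net.

**(M2)** (Parametric) The set $\Theta$ is bounded and open in a Euclidean space. The map $\theta\mapsto p_\theta$ is continuously differentiable into $L_1$, and $c|\theta-\theta'|\le d(P_\theta,P_{\theta'})\le h(P_\theta,P_{\theta'})\le C|\theta-\theta'|$. The prior has a density on $\Theta$ bounded away from zero and infinity. Put $H\equiv1$ and $\mathcal P=\{P_\theta:\theta\in\Theta_0\}$, where $\Theta_0\subset\Theta$ is a closed ball.

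For example, the densities in a $\beta$-Hölder ball of radius greater than one on $[0,1]^r$ satisfy (M1) with $H(\varepsilon)\asymp1+\varepsilon^{-r/\beta}$. The nets are given by van der Vaart and Wellner (1996, Theorem 2.7.1). The separated laws are the usual bump perturbations of the uniform density (Tsybakov, 2009, Section 2.6).

**Theorem 3.3.** *Assume (M1) or (M2). For any $N$ and any $F$, let $\xi_N$ solve $K_F(\xi_N)=H(\xi_N)$. Then*

$$c'\xi_N\le\inf_{\widehat P}\,\sup\,\mathbb E\,d(\widehat P,P_0)\le\sup\,\mathbb E\int d(P,P_0)\,d\widehat\Pi(P)\le C'\xi_N.$$

*The suprema are over $P_0\in\mathcal P$ and designs in $\mathcal D(P_0,F)$. The infimum is over all randomized estimators, which may use $F$ and all $N$ inclusion probabilities. The constants $c',C'>0$ depend only on the model, the prior and $m$.*

Neither the prior nor the procedure depends on $F$. A countable mixture of priors of type (M1) attains the rate of each component model, because mixing changes $D$ only by a constant. The method therefore adapts to smoothness and to the weights at once.

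**Corollary 3.4.** *Let $F_N$ be any sequence of laws on $[0,1]$, and fix $m$. Consider the condition*

$$F_N\{\pi\le a/N\}\to0\quad\text{for every }a<\infty.\tag{7}$$

*If (7) holds, then for every fixed prior, $\widehat\Pi$ is $L_1$ consistent at every $P_0$ in the $L_1$ support of the prior, uniformly over $\mathcal D(P_0,F_N)$.*

*If (7) fails, take any model containing distinct laws arbitrarily close to each other. It contains two laws, with associated designs, such that no estimator is consistent under both.*

Thus consistency requires exactly that $N\pi_i$ be large for all but a vanishing fraction of the population.

## 4 Application

### 4.1 Proportional-to-size and cut-off designs

In Example 1, take $\pi_i=fZ_i$ with $0<f\le1$ and sizes $Z_i\in(0,1]$ satisfying $\Pr(Z\le z)\asymp z^s$. Then $n=Nf$ has the order of the expected sample size. Substituting $\lambda=fu$ gives

$$K_F(\xi)=n\max_{0\le u\le1/f}\{u\xi-u^2\,\mathbb E(Z+u)^{-1}\}.$$

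As $u\downarrow0$, the expectation has order $1$, $\log(1/u)$ or $u^{s-1}$, according as $s>1$, $s=1$ or $s<1$. Theorem 3.3 gives these minimax rates as $n\to\infty$.

| Size distribution | Order of $K_F(\xi)$ | Parametric | $\beta$-Hölder on $[0,1]^r$ |
|---|---|---|---|
| $s>1$ | $n\xi^2$ | $n^{-1/2}$ | $n^{-\beta/(2\beta+r)}$ |
| $s=1$ | $n\xi^2/\log(1/\xi)$ | $(\log n/n)^{1/2}$ | $(\log n/n)^{\beta/(2\beta+r)}$ |
| $s<1$ | $n\xi^{1+1/s}$ | $n^{-s/(1+s)}$ | $n^{-s\beta/\{(1+s)\beta+sr\}}$ |

No row has inclusion probabilities bounded below. In the last two rows, $\mathbb E_F\pi^{-1}$ is infinite.

In Example 2, let $\pi=0$ with probability $\eta\le1/2$, and $\pi=f$ otherwise. Then $K_F(\xi)\asymp n(\xi-\eta)_+^2$ for $\xi\le\eta+1/4$. The parametric rate is $\eta+n^{-1/2}$, and $\mathcal C_\alpha$ keeps its coverage without being told that a cut-off was used.

### 4.2 Comparison with reweighted likelihoods

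The usual response to variable weights is to modify them. A *reweighted posterior* is any distribution proportional to

$$\prod_{i:\,\delta_i=1}p(X_i)^{\psi(\pi_i)}\,d\Pi(P),$$

where the function $\psi\ge0$ may depend on the entire sample. This covers the pseudo posterior under every normalization, and trimmed, shrunken or power-transformed weights.

**Theorem 4.1.** *Fix $b\in(1/2,1)$. Give the uniform prior to the model*

$$p_\theta(x)=(1-\theta)e^{-x}+\theta be^{-bx},\qquad x>0,\quad0\le\theta\le1/2,$$

*which has bounded Fisher information. Let $n\to\infty$ with $N\ge n$. There are true values $\theta_n\asymp(\sqrt n\log n)^{-b}$, and Poisson designs with expected size $n(1+o(1))$ and Kish design effect $\mathbb E\pi\cdot\mathbb E\pi^{-1}\to1$, with the following properties.*

*(i) Whenever $\rho_n=o(\theta_n)$, the mass that any reweighted posterior gives to $\{|\theta-\theta_n|\le\rho_n\}$ tends to zero in probability.*

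*(ii) The comparison posterior contracts at rate $(\log n/n)^{1/2}$.*

For $b$ near $1/2$, the error in (i) is nearly $n^{-1/4}$.

## 5 Discussion

The accuracy available from a weighted sample is governed by $K$. Neither the largest weight nor the variance of the weights determines it. The comparison posterior reaches this accuracy and supplies valid confidence regions, with no model for the design. Theorem 4.1 shows that putting the weights in the exponent cannot do the same, however they are scaled or trimmed.

The results have limits. Optimality is up to constants, for fixed $m$, and refers to the least favorable design with a given distribution of weights. Knowledge of how selection depends on the response can allow faster rates. The least favorable designs are natural ones, however: their lightly sampled units differ from the rest. Our numerical constants are conservative, the method needs $N$, and evaluating $R(P)$ requires an integral over the prior. We have not studied efficient computation.

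## Appendix A: Proofs of the Theorems

For a pair $(P,Q)$, put

$$\Delta=\frac1N\sum_{i=1}^Ne_i,\qquad\Gamma(P,Q)=\mathbb E\Delta=\frac1N\sum_{i=1}^N(P_{0,i}-P_i)(A_i).$$

Since $N^{-1}\sum_i(Q_i-P_i)(A_i)=d(P,Q)$, the triangle inequality gives

$$d(P,P_0)-2d(Q,P_0)\le\Gamma(P,Q)\le d(P,P_0).\tag{8}$$

### A.1 Proof of Theorem 3.1

Part (i) follows from Markov's inequality and the bound $\mathbb ER(P_0)\le11$ of Lemma B.3.

For (ii), let $B=\{d(\cdot,P_0)\le\xi\}$, $B'=\{d(\cdot,P_0)\ge66\xi\}$ and $k=K(8\xi)/m$. By (8), $\Gamma(P,Q)\ge64\xi$ for $P\in B'$ and $Q\in B$. Lemma B.2 therefore gives

$$\mathbb E\big[e^{k/2}/R(P)\big]\le2/\Pi(B)\qquad(P\in B').\tag{9}$$

Define

$$U=e^{k/2}\,\Pi(B)\int_{B'}\frac{d\Pi}{R},\qquad W=\frac{e^{-k/32}}{\Pi(B)}\int_BR\,d\Pi.$$

By Fubini's theorem, (9) and Lemma B.3, $\mathbb EU\le2$ and $\mathbb EW\le16$. The Cauchy–Schwarz inequality bounds the normalizing constant of $\widehat\Pi$:

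$$\int\frac{d\Pi}{R}\ge\frac{\Pi(B)^2}{\int_BR\,d\Pi}=\frac{\Pi(B)e^{-k/32}}{W}.\tag{10}$$

On the event $\mathcal E=\{K(\xi)\ge mD\}$, (4) gives $k\ge8D$. On this event,

$$\widehat\Pi(B')\le UW\,e^{-15k/32}\,\Pi(B)^{-2}\le UWe^{-D}.$$

A probability is at most its square root, so

$$\mathbb E[\widehat\Pi(B')\mathbf 1_{\mathcal E}]\le e^{-D/2}(\mathbb EU\,\mathbb EW)^{1/2}\le6e^{-D/2}.$$

Finally, for $P\in B'$, (9) gives $\mathbb E[\mathbf 1_{\mathcal E}/R(P)]\le2e^{-3D}$. Markov's inequality gives the last assertion. ∎

### A.2 Proof of Theorem 3.2

Take $t=t(\pi)$ and $\tau=\mathbb E_Ft$ from Lemma B.4. Then

$$N\,\mathbb E_F[\pi t^2]/\tau^2\le64K_F(\xi)/\xi^2.\tag{11}$$

In both parts we specify a joint law of $(X,\pi)$ with $\pi\sim F$, and select each unit independently with probability $\pi$. The law of $(\pi,\delta)$ is then the same under all hypotheses.

(i) Under the reference design, let $X\sim\bar P$ independently of $\pi$. Under design $j$, give $X$ the conditional density

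$$\bar p+\frac{t(\pi)}{\tau}(q_j-\bar p).$$

It is nonnegative because $t\le1$, $\tau\ge\xi/4$ and $q_j-\bar p\ge-\xi\bar p/4$. It integrates to one, and its average over $F$ is $q_j$. Its Kullback–Leibler divergence from $\bar p$ is at most its $\chi^2$ divergence, which is $(t/\tau)^2\chi^2(Q_j\|\bar P)$. The value $X$ is observed with probability $\pi$. Summing over the $N$ units and using (11) proves (i).

(ii) Put $\bar p=(p+q)/2$ and $y=(p-q)/(p+q)$. Then $|y|\le1$, $\bar Py=0$ and $\bar Py^2\le h^2(P,Q)$. Also $\rho:=\bar P|y|=d(P,Q)\le\tau/2$. Define densities relative to $\bar P\otimes F$ by

$$w_\pm=w\pm\frac{yt}{\tau},\qquad w=\frac{|y|t}{\tau}+\frac{(1-|y|)(1-\rho t/\tau)}{1-\rho}.$$

Both $w_+$ and $w_-$ are nonnegative. Integrating over $\pi$ gives $1\pm y$, so their $X$-marginals are $P$ and $Q$. Integrating over $x$ gives $1$, so both $\pi$-marginals are $F$.

Where $w>0$,

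$$(\sqrt{w_+}-\sqrt{w_-})^2\le\frac{(w_+-w_-)^2}{w_++w_-}=\frac{2y^2t^2}{\tau^2w},$$

and where $w=0$ the left side vanishes. If $|y|\le1/2$, then $w\ge1/4$ and the bound is at most $8y^2t^2/\tau^2$. If $|y|>1/2$, then $w\ge|y|t/\tau$ and the bound is at most $4y^2t/\tau$.

Lemma B.4 gives $\mathbb E_F[\pi t]/\tau\le\mathbb E_F[\pi t^2]/\tau^2$. Hence the squared Hellinger distance for one unit satisfies

$$\iint\pi(\sqrt{w_+}-\sqrt{w_-})^2\,d\bar P\,dF\le8h^2(P,Q)\,\mathbb E_F[\pi t^2]/\tau^2.$$

Squared Hellinger distance is subadditive over independent units, so (11) proves (ii). ∎

### A.3 Proof of Theorem 3.3

The function $K_F$ is continuous, vanishes at zero, and is strictly increasing once positive. It also satisfies $K_F(\xi)\ge N(\xi-1)$. Thus $\xi_N$ exists, is unique, and is at most $1+H(1)$. The middle inequality of the theorem holds because a draw from $\widehat\Pi$ is a randomized estimator.

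*Lower bound.* Put $\xi=\min(\xi_N,3/4)$. Then $\xi\asymp\xi_N$ and $K_F(\xi)\le H(\xi)$.

Under (M1), take the $J$ separated laws at $\varepsilon=c_1\xi$, where $c_1\le1/4$ is a small constant. Theorem 3.2(i) gives $\mathrm{KL}(L_j\|\bar L)\le64c_1^2H(\varepsilon)$. For small $c_1$ this is at most $\frac14\log J$, and also $\log J\ge c\log(1/\varepsilon)\ge4\log2$. By Fano's inequality, every test among these laws has average error at least $1/2$. Every estimator therefore has maximal risk at least $c\varepsilon/4$.

Under (M2), take $\theta,\theta'\in\Theta_0$ with $|\theta-\theta'|=c_1\xi$. For small $c_1$, Theorem 3.2(ii) makes the two data laws at most $1/2$ apart in Hellinger distance, and hence in total variation. The two risks of any estimator then sum to at least $d(P_\theta,P_{\theta'})/2\ge cc_1\xi/2$.

*Upper bound.* We may assume $\xi_N\le1$. Let $\mathcal G=\{K(3\xi_N)\ge H(\xi_N)\}$. By (4), $N\xi_N^2\ge2$. Hence (6) gives $\Pr(\mathcal G^c)\le3/(N\xi_N)\le3\xi_N/2$.

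Under (M1), choose $j$ with $2^{-j}\in[\xi_N,2\xi_N)$. The ball of radius $2\xi_N$ around $P_0$ has prior mass at least $2^{-j-1}e^{-CH(\xi_N)}\ge e^{-D}$, where $D=C_1H(\xi_N)$ and $C_1\ge2$ is a constant. Put $\xi=3mC_1\xi_N$. On $\mathcal G$ we have $K(\xi)\ge mD$. Theorem 3.1 bounds the risk by

$$66\xi+6e^{-H(\xi_N)}+\Pr(\mathcal G^c)\le C'\xi_N.$$

Under (M2), the same argument would lose a logarithm. We avoid the loss by showing that there is $c_2>0$ such that

$$\Pi\{Q:\Gamma(P_\theta,Q)\ge c_2\,d(P_\theta,P_{\theta_0})\}\ge c_2\qquad(\theta_0\in\Theta_0,\ \theta\in\Theta).\tag{12}$$

Choose $\rho>0$ so small that the closed $2\rho$-neighborhood of $\Theta_0$ lies in $\Theta$. Require also that the derivative of $\theta\mapsto p_\theta$ oscillates by at most $c/4$, in operator norm, on each $\rho$-ball centered in $\Theta_0$. The case $\theta=\theta_0$ of (12) is trivial.

If $|\theta-\theta_0|>\rho$, then by (8) every $Q$ within $c\rho/4$ of $P_{\theta_0}$ has $\Gamma(P_\theta,Q)\ge d(P_\theta,P_{\theta_0})/2$.

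If $0<|\theta-\theta_0|\le\rho$, extend the segment from $\theta$ through $\theta_0$ to the point $\theta_1$ with $|\theta_1-\theta|=\rho$. The choice of $\rho$ gives

$$\Big\|\frac{p_{\theta_1}-p_\theta}{\rho}-\frac{p_{\theta_0}-p_\theta}{|\theta_0-\theta|}\Big\|_1\le\frac c4.$$

Let $Q$ be within $c\rho/4$ of $P_{\theta_1}$, and let $A=\{q>p_\theta\}$. Applying (8) with $P_{\theta_1}$ in place of $P_0$ gives $(P_{\theta_1}-P_\theta)(A)\ge c\rho/2$. Hence $\Gamma(P_\theta,Q)\ge c|\theta_0-\theta|/4$.

In both cases the admissible $Q$ include a ball of fixed radius, whose prior mass is bounded below. This proves (12).

Now put $\xi=3m\xi_N$ and $z(P)=d(P,P_0)/\xi$, and define $B$, $k$ and $W$ as in A.1. On $\mathcal G$ we have $k\ge8$. Let $M\ge64/c_2$. On $\mathcal G$, for $z\ge M$, (4) gives

$$\frac{K(c_2z\xi/8)}{2m}-\frac k{32}\ge k\Big(\frac{c_2z}{128}-\frac1{32}\Big)\ge\frac{c_2z}{32}.$$

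By (10), it follows that $\widehat\Pi\{z\ge M\}\le WU_M$ on $\mathcal G$, where

$$U_M=\frac1{\Pi(B)}\int_{z\ge M}e^{-c_2z/32}\,\frac{e^{K(c_2z\xi/8)/(2m)}}{R(P)}\,d\Pi(P).$$

By Lemma B.2 and (12), the fraction inside the integral has mean at most $2/c_2$. Also $\Pi\{z\le x\}\le C_2x^{\dim\Theta}\,\Pi(B)$ for $x\ge1$. Summing over unit shells in $z$ gives $\mathbb EU_M\le C_3e^{-c_2M/64}$. Taking square roots as in A.1,

$$\mathbb E[\widehat\Pi\{z\ge M\}\mathbf 1_{\mathcal G}]\le4\sqrt{C_3}\,e^{-c_2M/128}.$$

Integrating over $M$ and adding $\Pr(\mathcal G^c)$ completes the proof. ∎

### A.4 Proof of Corollary 3.4

Suppose (7) holds. For any $a>0$ and $N\ge a$, the choice $\lambda=a/N$ gives

$$K_{F_N}(\xi)\ge a\Big(\xi-\mathbb E_{F_N}\frac a{N\pi+a}\Big)\to a\xi.$$

So $K_{F_N}(\xi)\to\infty$ for every $\xi>0$. By (6), $K(\xi)\to\infty$ in probability, uniformly over the designs. Apply Theorem 3.1 with $\xi$ fixed and $D$ arbitrarily large.

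If (7) fails, there are $a>0$ and $\eta\in(0,3/4]$ such that $F_N\{\pi\le a/N\}\ge\eta$ along a subsequence. Along it,

$$K_{F_N}(\eta)\le N\eta\,\sup_{\lambda>0}\Big(\lambda-\frac{\lambda^2}{a/N+\lambda}\Big)\le a.$$

Choose $P\ne Q$ in the model with $d(P,Q)\le\min\{\eta/8,\ \eta^2/(4096a)\}$. Since $h^2\le2d$, Theorem 3.2(ii) gives designs whose data laws stay within total variation $1/2$ along the subsequence. An estimator consistent under both would drive this distance to one. ∎

### A.5 Proof of Theorem 4.1

Let $G$ be the standard exponential law, and let $S(x)=be^{(1-b)x}-1$. Then $dP_\theta=(1+\theta S)\,dG$. Since $b>1/2$, the number $\sigma^2=GS^2$ is finite. Since $1+\theta S\ge1/2$, the Fisher information is at most $2\sigma^2$. Put

$$\varepsilon=\frac1{\sqrt n\log n},\qquad T=\log\frac1\varepsilon,\qquad\theta_n=\frac{\varepsilon^b}{2\sigma^2},\qquad f=\frac nN.$$

Set $\pi_i=f$ if $X_i\le T$, and $\pi_i=f/\sqrt n$ otherwise.

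For large $n$, $P_{\theta_n}(X>T)\le\varepsilon+\theta_n\varepsilon^b\le2\varepsilon$. Therefore $N\mathbb E\pi\sim n$ and $f\,\mathbb E\pi^{-1}\le1+2/\log n$, so the design effect tends to one. The distance $d(P_\theta,P_{\theta'})$ is a constant multiple of $|\theta-\theta'|$. Part (ii) now follows from (5), (6) and Theorem 3.1 with $D=\log n$.

The expected number of sampled units above $T$ is at most $2/\log n$. So with probability tending to one, all sampled units have the same inclusion probability. On that event, every reweighted log likelihood is, up to a constant, a nonnegative multiple of the concave function $\theta\mapsto\sum_i\delta_i\log(1+\theta S(X_i))$. The derivative of this function at zero is then

$$\Lambda=\sum_i\delta_iS(X_i)\mathbf 1\{X_i\le T\}.$$

We have $\int_0^TS\,dG=\varepsilon-\varepsilon^b$. On $[0,T]$ we also have $\theta_nS\le\varepsilon^{2b-1}/(2\sigma^2)\to0$. For large $n$, it follows that

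$$\mathbb E\Lambda\le n(\varepsilon-\varepsilon^b+\theta_n\sigma^2)\le-n\varepsilon^b/3,\qquad\operatorname{Var}\Lambda\le2n\sigma^2.$$

Since $b<1$, $n\varepsilon^{2b}\to\infty$. Chebyshev's inequality gives $\Pr(\Lambda<0)\to1$.

With probability tending to one, every reweighted posterior thus has a nonincreasing density on $[0,1/2]$. Such a density gives $[\theta_n-\rho_n,\theta_n+\rho_n]$ mass at most $2\rho_n/\theta_n$, which tends to zero. ∎

## Appendix B: Enabling Lemmas

The first lemma controls both tails of a comparison, given the population. The next two bound the numerator and denominator of the posterior. The last identifies the units on which the lower bounds hide a perturbation.

**Lemma B.1.** *Under (B2), for every pair $(P,Q)$,*

$$\mathbb E[e^{-\ell/(4m)}\mid\mathcal F]\le e^{-K(\Delta/4)/(4m)},\qquad\mathbb E[e^{\ell/(4m)}\mid\mathcal F]\le8\,e^{K(4\Delta)/(16m)}.$$

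*Proof.* All expectations are conditional on $\mathcal F$. Put $g_i=(3+e_i)/2\in[1,2]$. The function maximized in (2) is $\phi(\lambda)=\phi_0(\lambda)+N\lambda\Delta/2$, where

$$\phi_0(\lambda)=\sum_{i:\,\delta_i=1}\log(1+x_i)-\lambda\sum_{i=1}^Ng_i,\qquad x_i=\lambda g_i/\pi_i.$$

For real $s$, apply (B2) with $t_i=s\log(1+x_i)$, taking $t_i=0$ if $\pi_i=0$. This gives

$$m\log\mathbb Ee^{s\phi_0(\lambda)/m}\le\sum_i\pi_i\{(1+x_i)^s-1-sx_i\},$$

where a term with $\pi_i=0$ is read as $-s\lambda g_i$.

The expression in braces equals $0$ for $s=1$, and $x_i^2/(1+x_i)$ for $s=-1$. For $s=1/2$ it equals $-(\sqrt{1+x_i}-1)^2/2$, which is at most $-x_i^2/\{8(1+x_i)\}$. Further, $\pi_ix_i^2/(1+x_i)=(\lambda g_i)^2/(\pi_i+\lambda g_i)$ is increasing in $g_i$. We conclude that

$$\mathbb Ee^{\phi_0/m}\le1,\qquad\mathbb Ee^{\phi_0/(2m)}\le e^{-V(\lambda)/(8m)},\qquad\mathbb Ee^{-\phi_0/m}\le e^{V(2\lambda)/m}.\tag{13}$$

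Terms with $\pi_i=0$ satisfy the same three bounds directly.

Since $\ell\ge\phi(\lambda)$, the third bound gives

$$\mathbb Ee^{-\ell/m}\le\exp\{(V(2\lambda)-N\lambda\Delta/2)/m\}.$$

Its minimum over $\lambda\in[0,1/2]$ is $e^{-K(\Delta/4)/m}$. Jensen's inequality for the fourth root proves the first assertion.

For the second, let $\lambda_j=2^{-j}$ for $j\ge0$, and put

$$v_j=V(\lambda_j)/m,\qquad Y_j=e^{\phi_0(\lambda_j)/(2m)}.$$

Because $\phi$ is continuous and concave with $\phi(0)=0$, we have $\ell\le2\sup_j\phi(\lambda_j)$. The definition of $K$ gives $N\lambda\Delta/2\le\{V(\lambda)+K(4\Delta)\}/8$. Hence

$$e^{\ell/(4m)}\le e^{K(4\Delta)/(16m)}\,\sup_je^{v_j/16}Y_j.\tag{14}$$

Termwise comparison shows that $2V(\lambda)\le V(2\lambda)\le4V(\lambda)$. In particular, $v_{j+1}\le v_j/2$.

By the second bound in (13), the indices with $v_j>1$ contribute at most

$$\sum_{j:\,v_j>1}e^{-v_j/16}\le\sum_{l\ge0}e^{-2^l/16}<3.8$$

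to the expected supremum in (14).

For the other indices, Jensen's inequality and the third bound in (13) give $\mathbb E\phi_0(\lambda_j)\ge-4mv_j$. Thus $\mathbb EY_j\ge1-2v_j$. Together with $\mathbb EY_j^2\le1$, this gives $\mathbb E(Y_j-1)^2\le4v_j$. Therefore

$$\mathbb E\sup_{j:\,v_j\le1}e^{v_j/16}Y_j\le e^{1/16}\Big\{1+\Big(\sum_{j:\,v_j\le1}4v_j\Big)^{1/2}\Big\}\le e^{1/16}(1+\sqrt8)<4.1.$$

The two contributions sum to less than $8$. ∎

For the next two lemmas, put $\zeta=\Delta-\Gamma(P,Q)$, with positive and negative parts $\zeta_\pm$. Under (B1) the $e_i$ are independent, and each ranges over an interval of length one. Hoeffding's inequality gives $\Pr(N\zeta_\pm^2>x)\le e^{-2x}$. Consequently,

$$\mathbb Ee^{cN\zeta_\pm^2}\le\frac2{2-c}\qquad(0<c<2).\tag{15}$$

**Lemma B.2.** *Assume (B1) and (B2). Fix $P$ and $a\ge0$. Let $B$ be a set of positive prior mass on which $\Gamma(P,\cdot)\ge a$. Then*

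$$\mathbb E\big[e^{K(a/8)/(2m)}/R(P)\big]\le2/\Pi(B).$$

*Proof.* For $Q\in B$ we have $a\le\Delta+\zeta_-$. Convexity and (4) give

$$2K(a/8)\le K(\Delta/4)+K(\zeta_-/4)\le K(\Delta/4)+N\zeta_-^2/32.$$

The function $K$ is $\mathcal F$-measurable. Lemma B.1 and (15) therefore give

$$\mathbb E\big[e^{K(a/8)/(2m)}e^{-\ell(P,Q)/(4m)}\big]\le\mathbb Ee^{N\zeta_-^2/128}\le2.$$

By the Cauchy–Schwarz inequality,

$$1/R(P)\le\Pi(B)^{-2}\int_Be^{-\ell(P,Q)/(4m)}\,d\Pi(Q).$$

Fubini's theorem completes the proof. ∎

**Lemma B.3.** *Assume (B1) and (B2). Then $\mathbb ER(P_0)\le11$. If $d(P,P_0)\le\xi$, then*

$$\mathbb E[e^{-K(8\xi)/(32m)}R(P)]\le16.$$

*Proof.* Fix $Q$. If $P=P_0$, then $\Delta=\zeta$, and (4) gives $K(4\Delta)/(16m)\le N\zeta_+^2/2$. Lemma B.1 and (15) give $\mathbb Ee^{\ell/(4m)}\le32/3<11$.

If $d(P,P_0)\le\xi$, then $\Delta\le\xi+\zeta_+$ by (8). Convexity and (4) give

$$K(4\Delta)\le\tfrac12K(8\xi)+\tfrac12K(8\zeta_+)\le\tfrac12K(8\xi)+16N\zeta_+^2.$$

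Lemma B.1 and (15) then give $\mathbb E[e^{-K(8\xi)/(32m)}e^{\ell/(4m)}]\le8\,\mathbb Ee^{N\zeta_+^2}\le16$. In both cases, integrate over $Q$. ∎

**Lemma B.4.** *For every $F$ and $0<\xi\le3/4$, there is a measurable $t:[0,1]\to[0,1]$ such that*

$$\tau:=\mathbb E_Ft\ge\xi/4,\qquad N\mathbb E_F[\pi t^2]\le4K_F(\xi),\qquad\tau\,\mathbb E_F[\pi t]\le\mathbb E_F[\pi t^2].$$

*Proof.* If $F\{0\}\ge\xi$, take $t=\mathbf 1\{\pi=0\}$.

Otherwise, consider the convex function $v(\lambda)=\mathbb E_F\lambda^2/(\pi+\lambda)$. With $u=\lambda/(\pi+\lambda)$, its derivative is $v'(\lambda)=\mathbb E_F[1-(1-u)^2]$. This is continuous on $(0,1]$, with $v'(0+)=F\{0\}<\xi$ and $v'(1)\ge3/4$. Choose $\lambda\in(0,1]$ with $v'(\lambda)=\xi$. Then

$$\xi\le2\,\mathbb E_Fu,\qquad K_F(\xi)=N\{\lambda v'(\lambda)-v(\lambda)\}=N\,\mathbb E_F[\pi u^2].$$

Put $t_1=\mathbf 1\{\pi\le\lambda\}$ and $t_2=(\lambda/\pi)\mathbf 1\{\pi>\lambda\}$. Then $u\le t_1+t_2\le2u$. So both functions satisfy the second requirement, and at least one satisfies the first.

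Both also satisfy the third. For $t_1$, use $t_1^2=t_1$ and $\mathbb E_Ft_1\le1$. For $t_2$, use $\mathbb E_F[\pi t_2^2]=\lambda\,\mathbb E_Ft_2$ and $\mathbb E_F[\pi t_2]\le\lambda$. ∎
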